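\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\hfill$\Box$\vspace{\baselineskip}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cm}{\mathrm{cm}}
\newcommand{\eu}{\mathrm{eu}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\chid}{\chi^{\mathrm{dir}}}
\newcommand{\chif}{\chi^{\mathrm{field}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
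\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The price of continuous polling in Riemannian direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Riemannian direct-search method needs a positive spanning set (PSS) in every
tangent space, and its complexity bound is governed by the size and the cosine
measure of these sets. If the sets are chosen independently of one another, any
Euclidean PSS can be reproduced without loss. We ask what is lost when the
directions must come from continuous vector fields.

In dimension $m$, we show that whenever $r$ continuous fields can form a PSS,
they can do so with cosine measure at least $1/m$, which is sharp on spheres.
For closed surfaces, we answer the question completely. The best cosine measure
of $r\ge4$ fields is $\cos(\pi/r)$ on the torus. On any other surface it is
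$\cos(\pi/(r-2))$, except in three cases where it is $\cos(\pi/(r-1))$: on the
Klein bottle, for $r=4$, and for $r=5$ when the Euler characteristic is divisible
by three. Moreover, continuity multiplies the optimal complexity measure by
exactly $6/5$ on every surface with nonzero Euler characteristic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Direct-search methods minimize a function by comparing its values along finitely
many polling directions~\cite{KLT}. For smooth problems, these directions are
asked to form a positive spanning set (PSS)~\cite{Davis}. The standard bound on
the number of function evaluations is then proportional to the number of
directions divided by the square of their cosine measure~\cite{Vicente}. In
$\R^m$, the smallest value of this ratio has order $m^2$~\cite{DVZ}, and the best
positive bases with $m+1$ and $2m$ elements are known~\cite{Naevdal}. For most
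cardinalities, maximizing the cosine measure is an open problem~\cite{FS}.

On a Riemannian manifold, one PSS is needed for each tangent space. Cavarretta,
Goyens, Royer and Yger~\cite{CGRY} defined the cosine measure and the complexity
measure of such a family, and compared two constructions. An \emph{intrinsic} PSS
copies a Euclidean PSS into each tangent space through an orthonormal basis. A
\emph{projected} PSS is obtained from a PSS of an ambient space. For coordinate
directions on the sphere $\bbS^{n-1}$, they found complexity measures $2(n-1)^2$
and $2n(n-1)$ respectively, in favor of the intrinsic construction.

The two constructions differ in another respect. Projected directions come from
continuous vector fields, whereas the bases behind an intrinsic PSS may jump from
point to point. This is harmless for the algorithm of~\cite{CGRY}, but it matters
when information is attached to individual directions. For instance, the
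line-search method of Kungurtsev et al.~\cite{KRZ} keeps one step size per
direction, and its analysis assumes that each direction depends on the iterate in
a Lipschitz fashion. It is therefore natural to ask how good a PSS of a manifold
can be if it is continuous.

To our knowledge, this question has not been studied. The closest results concern
frames of vector bundles. Ballas et al.\ give conditions for the existence of
continuous Parseval frames~\cite{BNS} and equal-norm Parseval frames~\cite{BKNS}
of a given size. These are linear spanning conditions, which do not determine the
best cosine measure. It is also known that a nonzero Euler characteristic
obstructs fields of regular polygons~\cite{RVLL} and, more generally, multivalued
unit vector fields with a constant number of values~\cite{Crabb}. This shows that
something is lost on most surfaces, but not how much.

In this paper, we first give guarantees in every dimension. Using John's
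ellipsoid, we show that any continuous PSS can be modified to have cosine measure
at least $1/m$ without adding a field. On a nonparallelizable sphere, no
intrinsic PSS is continuous, and the projected coordinate directions are optimal
among symmetric continuous families of their size. Our main results then
determine the optimal cosine measure for every closed surface and every number of
fields, together with the optimal complexity measures. The answer depends on the
topology in an unexpected way. On $\bbS^2$, five fields do no better than four,
and reach $1/2$. Among orientable surfaces of genus at least two, they do better
exactly in genus $4,7,10,\dots$, where they reach $1/\sqrt2$.

Section~\ref{sec:framework} defines continuous PSSs, and
Section~\ref{sec:general} contains the results in arbitrary dimension. Surfaces
are treated in Section~\ref{sec:surfaces}, where Theorems~\ref{thm:cm}
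and~\ref{thm:chi} are our main results. Section~\ref{sec:conc} lists some
remaining questions.

\paragraph{Notations:} Throughout, $\M$ is a closed (compact, without boundary)
connected Riemannian manifold of dimension $m\ge2$, called a surface when $m=2$.
Since $\chi$ stands for the complexity measure, the Euler characteristic is
written $\eu(\M)$. Vector fields are continuous and may vanish. We drop the base
point from norms and inner products, write
$\llbracket a,b\rrbracket=\{a,\dots,b\}$, and denote coordinate vectors by $e_i$
and the imaginary unit by $\ii$.

\section{Continuous polling framework}
\label{sec:framework}

\subsection{Background on positive spanning sets}

We recall the definitions of~\cite[Section 4]{CGRY}. Let $\DM=(D_x)_{x\in\M}$,
where $D_x$ is a finite set of unit vectors in $\T_x\M$. The cosine measures of
$D_x$ and $\DM$ are
\[
\cm_x(D_x):=\min_{v\in\T_x\M,\ \|v\|=1}\ \max_{d\in D_x}\inner{d}{v},
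\qquad
\cm_\M(\DM):=\inf_{x\in\M}\cm_x(D_x),
\]
where we agree that $\cm_x(\emptyset)=-1$. The family is a PSS of $\M$ if
$\cm_\M(\DM)>0$, and its complexity measure is then
\[
\chi_\M(\DM):=\Big(\sup_{x\in\M}|D_x|\Big)\,\cm_\M(\DM)^{-2}.
\]
Under standard assumptions, direct search based on $\DM$ finds a point with
gradient norm at most $\varepsilon$ in $\mathcal O(\chi_\M(\DM)\varepsilon^{-2})$
evaluations~\cite[Corollary 4.2]{CGRY}. The PSS is intrinsic if all the sets
$D_x$ are images of one PSS of $\R^m$ under linear isometries.

\subsection{Continuous positive spanning sets}

\begin{definition}\label{def:cont}
A tuple $X=(X_1,\dots,X_r)$ of vector fields \emph{generates} the family
$\DM(X)=(D_x(X))_{x\in\M}$, where
\[
D_x(X):=\left\{\frac{X_i(x)}{\|X_i(x)\|}\ \middle|\
i\in\llbracket1,r\rrbracket,\ X_i(x)\ne0\right\}
\]
is the set of \emph{directions} of $X$ at $x$. A PSS of the form $\DM(X)$ is
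called \emph{continuous}.
\end{definition}

Every projected PSS is continuous, being generated by the fields
$x\mapsto\proj_x(d)$, where $\proj_x$ is the orthogonal projection onto $\T_x\M$.
There may be fewer directions than fields at a point, which leads to two ways of
counting.

\begin{definition}\label{def:opt}
We let $\kappa_r(\M)$ be the supremum of $\cm_\M(\DM(X))$ over all tuples of $r$
fields. We also define
\[
\chid(\M):=\inf\,\chi_\M(\DM(X)),\qquad
\chif(\M):=\inf\, r\,\cm_\M(\DM(X))^{-2},
\]
where both infima range over all $r$ and all $r$-tuples $X$ that generate a PSS.
\end{definition}

Thus $\chid$ is the best complexity measure, in the sense of~\cite{CGRY}, of a
continuous PSS. The larger quantity $\chif$ charges for every field, as befits a
method that cycles through labeled directions.

Definition~\ref{def:cont} gives full weight to very short vectors. The next
result shows that this has no effect on $\kappa_r(\M)$, and that neither does
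smoothness.

\begin{proposition}\label{prop:smooth}
If $0<\tau<\kappa_r(\M)$, there exist smooth fields $Y_1,\dots,Y_r$ such that
\begin{equation}\label{eq:tau}
\max_i\|Y_i(x)\|\le1\quad\text{and}\quad\max_i\inner{Y_i(x)}{v}\ge\tau\|v\|
\qquad\text{for all }x\in\M,\ v\in\T_x\M.
\end{equation}
Conversely, \eqref{eq:tau} with $\tau>0$ implies $\tau\le\kappa_r(\M)$.
\end{proposition}
\begin{proof}
Choose $X$ and $\tau'$ with $\tau<\tau'<\cm_\M(\DM(X))$. For $\eta>0$, consider
the unit tangent vectors $(x,v)$ such that $\|X_i(x)\|>\eta$ and
$\inner{X_i(x)}{v}>\tau'\|X_i(x)\|$ for some $i$. They form an open set. These
sets increase as $\eta$ decreases and cover the compact unit tangent bundle, so
one of them is the whole bundle. For this $\eta$, the fields
$X_i/\max\{\eta,\|X_i\|\}$ satisfy~\eqref{eq:tau} with $\tau'$ in place of $\tau$.
It remains to approximate them uniformly by smooth fields and to rescale. The
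converse is immediate.
\end{proof}

Smooth fields satisfying~\eqref{eq:tau} meet the requirements on directions
in~\cite[Assumptions 3.3 and 3.4]{KRZ}. We now check that intrinsic PSSs are
rarely continuous, by a standard covering argument.

\begin{proposition}\label{prop:rigid}
Let $\DM(X)$ be a continuous PSS. If $|D_x(X)|$ does not depend on $x$, then
$\eu(\M)=0$. If $\DM(X)$ is intrinsic, then a finite cover of $\M$ is
parallelizable.
\end{proposition}
\begin{proof}
Let $|D_x(X)|=s$ for all $x$. Given $x_0$, select $s$ fields with distinct
directions at $x_0$. Near $x_0$, their directions remain distinct, hence exhaust
$D_x(X)$. The set of tuples $(x,d_1,\dots,d_s)$ with $\{d_1,\dots,d_s\}=D_x(X)$ is
therefore a finite cover of $\M$. On a connected component $\widetilde\M$ of this
cover, $d_1,\dots,d_s$ define unit vector fields. Hence $\eu(\widetilde\M)=0$ by
the Poincar\'e--Hopf theorem, and so $\eu(\M)=0$.

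If $\DM(X)$ is intrinsic, the Gram matrix of $d_1,\dots,d_s$ takes finitely many
values, so it is constant on $\widetilde\M$. Any $m$ of these fields that form a
basis at one point then form a basis everywhere.
\end{proof}

The sphere $\bbS^m$ is simply connected for $m\ge2$, and is parallelizable only
for $m\in\{1,3,7\}$~\cite{BM}. In all other dimensions, it has no continuous
intrinsic PSS.

\section{Guarantees in arbitrary dimension}
\label{sec:general}

Let $\ell(\M)$ be the least number of vector fields that linearly span every
tangent space. The gradients of the coordinates of an immersion have this
property, so that Whitney's immersion theorem~\cite{Whitney} gives
\begin{equation}\label{eq:ell}
m\le\ell(\M)\le2m-1 .
\end{equation}
We describe two ways of improving given fields in Section~\ref{ssec:lemmas}, and
draw the consequences in Section~\ref{ssec:main}.

\subsection{Intermediate lemmas}
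\label{ssec:lemmas}

We use John's theorem~\cite{John,Ball}. A convex body $K$ in a Euclidean space of
dimension $m$ contains a unique ellipsoid $c+AB$ of maximal volume, where $B$ is
the unit ball and $A$ is symmetric positive definite, and $K\subset c+mAB$.

\begin{lemma}\label{lem:john}
Suppose that $\cm_x(D_x(X))>0$ for every $x$. Then there are positive definite
operators $A_x$ on $\T_x\M$, continuous in $x$, such that the fields
$Y_i(x):=A_xX_i(x)$ satisfy $\cm_\M(\DM(Y))\ge1/m$.
\end{lemma}
\begin{proof}
Let $p_x(y):=\max_i\inner{X_i(x)}{y}$ and $K_x:=\{y\in\T_x\M\mid p_x(y)\le1\}$.
Since $p_x$ is positive on unit vectors, $K_x$ is a convex body. Let $c_x+A_xB$ be
its John ellipsoid.

To prove continuity, work in a local orthonormal frame and let $x_j\to x$. Then
$p_{x_j}/p_x\to1$ uniformly on the unit sphere, so that
$(1-\eta_j)K_x\subset K_{x_j}\subset(1+\eta_j)K_x$ with $\eta_j\to0$. Any limit
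point of the bounded sequence $(c_{x_j},A_{x_j})$ thus defines an ellipsoid of
maximal volume in $K_x$, and equals $(c_x,A_x)$ by uniqueness.

Now fix $x$ and set $b_i:=1-\inner{X_i(x)}{c_x}$. The body
\[
K':=A_x^{-1}(K_x-c_x)=\{u\mid\inner{Y_i(x)}{u}\le b_i\text{ for all }i\}
\]
satisfies $B\subset K'\subset mB$. The first inclusion gives $b_i\ge\|Y_i(x)\|$.
By the second, the ray along a unit vector $v$ leaves $K'$ at a point $tv$ with
$0<t\le m$. At this point, $t\inner{Y_i(x)}{v}=b_i$ for some $i$ with
$Y_i(x)\neq0$. Hence $\inner{Y_i(x)}{v}\ge\|Y_i(x)\|/m$.
\end{proof}

For symmetric families, the usual normalization to a Parseval frame (see,
e.g.,~\cite{BNS}) and a classical averaging argument give more.

\begin{lemma}\label{lem:parseval}
Suppose that $X_1,\dots,X_p$ span every tangent space. Define
$S_xv:=\sum_i\inner{X_i(x)}{v}X_i(x)$ and $Y_i(x):=S_x^{-1/2}X_i(x)$. Then
$\pm Y_1,\dots,\pm Y_p$ generate a PSS with cosine measure at least $1/\sqrt m$.
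\end{lemma}
\begin{proof}
We have $\sum_i\inner{Y_i(x)}{v}Y_i(x)=v$ for all $v$, and taking traces gives
$\sum_i\|Y_i(x)\|^2=m$. For a unit vector $v$, it follows that
\[
1=\sum_i\inner{Y_i(x)}{v}^2\le m\max_{i:\,Y_i(x)\ne0}
\frac{\inner{Y_i(x)}{v}^2}{\|Y_i(x)\|^2},
\]
which is the claim.
\end{proof}

If $\M\subset\R^n$ and $X_i(x)=\proj_x(e_i)$, then $S_x$ is the identity. The
projected coordinate directions and their negatives therefore have cosine measure
at least $1/\sqrt m$ in every codimension. In~\cite{CGRY}, this bound is proved
for $\bbS^{n-1}$, and the bound for general submanifolds is $1/\sqrt n$.

\subsection{Main results}
\label{ssec:main}

\begin{theorem}\label{thm:general}
Let $\ell=\ell(\M)$.
\begin{enumerate}[(i)]
\item If $r\le\ell$, no tuple of $r$ fields generates a PSS. If $r\ge\ell+1$, then
$\kappa_r(\M)\ge1/m$.
\item We have $\kappa_{2\ell}(\M)\ge1/\sqrt m$, and thus
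$\chid(\M)\le\chif(\M)\le2m(2m-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $X_1,\dots,X_r$ generate a PSS. If some $v\ne0$ were orthogonal to
$X_1(x),\dots,X_{r-1}(x)$, one of $\pm v$ would have a nonpositive inner product
with all $r$ vectors. Hence the first $r-1$ fields span every tangent space, and
$r\ge\ell+1$. Conversely, let $X_1,\dots,X_\ell$ be spanning fields. Together with
$-\sum_iX_i$, they positively span each tangent space. We add zero fields if
$r>\ell+1$ and apply Lemma~\ref{lem:john}, which proves (i). Part (ii) follows
from Lemma~\ref{lem:parseval} and~\eqref{eq:ell}.
\end{proof}

The order $m^2$ in (ii) cannot be improved, even in a single tangent
space~\cite{DVZ}. Our next result shows that both cosine measure bounds are exact
on $\bbS^m$ for $m\notin\{1,3,7\}$, where $\ell(\bbS^m)=m+1$.

\begin{theorem}\label{thm:sphere}
Suppose that $\M$ is orientable and $\ell(\M)=m+1$. Then $\kappa_{m+2}(\M)=1/m$.
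Moreover, fields $\pm X_1,\dots,\pm X_p$ can generate a PSS only if $p\ge m+1$,
and for $p=m+1$ their best cosine measure is $1/\sqrt m$.
\end{theorem}
\begin{proof}
The condition $p\ge m+1$ is clear, and the lower bounds have been proved above.
For the upper bounds, note that in both situations $X_1,\dots,X_{m+1}$ span every
tangent space. We claim that $X_1$ vanishes somewhere.

Consider the surjections $\Phi_x\colon\R^{m+1}\to\T_x\M$ with
$\Phi_x(e_i)=X_i(x)$. Their kernels form a line bundle, which is trivial because
$\M$ is orientable. Let $\nu\colon\M\to\bbS^m$ be a unit section of it. Since
$\Phi_x$ maps $\nu(x)^\perp$ isomorphically onto $\T_x\M$, we have
$\T\M\cong\nu^*\T\bbS^m$. If $\nu$ omitted $e_1$, it would be homotopic to a
constant and $\T\M$ would be trivial, contradicting $\ell(\M)>m$. Hence
$\nu(x)=e_1$ for some $x$, that is, $X_1(x)=0$.

At this point, the remaining directions form a positive basis with $m+1$ elements
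in the first situation, and with $2m$ elements in the second. Such positive bases
have cosine measure at most $1/m$ and $1/\sqrt m$, respectively~\cite{Naevdal}.
\end{proof}

This explains the gap found in~\cite[Corollary 5.1]{CGRY}. On $\bbS^{n-1}$ with
$n\notin\{2,4,8\}$, the projected coordinate PSS uses two more directions than
its intrinsic counterpart and has the same cosine measure. By
Theorem~\ref{thm:sphere}, every symmetric tuple of fields needs these two extra
members, and no choice of them raises the cosine measure.

\section{Polling directions on surfaces}
\label{sec:surfaces}

From now on, $m=2$. In Section~\ref{ssec:equalize}, we reduce the computation of
$\kappa_r(\M)$ to counting directions. Section~\ref{ssec:model} builds a surface
that controls this count. The optimal cosine and complexity measures are derived
in Sections~\ref{ssec:cm} and~\ref{ssec:chi}.

\subsection{From angles to the number of directions}
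\label{ssec:equalize}

A nonempty finite set of unit vectors in a plane cuts the unit circle into arcs,
which we call \emph{gaps}. Its cosine measure is $\cos(\gamma/2)$, where $\gamma$
is the length of the largest gap. In particular, $k$ directions have cosine
measure at most $\cos(\pi/k)$. The following lemma says that this is the only
metric constraint.

\begin{lemma}\label{lem:equalize}
Let $k\ge3$, and let $X$ be a tuple of $r$ fields with $|D_x(X)|\ge k$ for all
$x$. For $I\subset\llbracket1,r\rrbracket$ with $|I|=k$, let $V_I$ be the open set
where the fields $(X_i)_{i\in I}$ are nonzero and have distinct directions. Let
$(w_I)$ be a partition of unity with $\supp w_I\subset V_I$. Then there is a tuple
$Y$ of $r$ fields such that, for every $x$:
\begin{enumerate}[(a)]
\item $\|Y_i(x)\|=\|X_i(x)\|$ for all $i$, and $|D_x(Y)|=|D_x(X)|$;
\item every gap of $D_x(Y)$ has length at most $2\pi/k$;
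\item if $w_I(x)=1$, the directions of $(Y_i(x))_{i\in I}$ form a regular $k$-gon.
\end{enumerate}
\end{lemma}
\begin{proof}
We measure angles in a local orthonormal frame. For $x\in V_I$, let
$\Theta_{I,x}\subset\R$ be the $2\pi$-periodic set of all arguments of the vectors
$X_i(x)$, $i\in I$. There is a unique continuous function
$h_{I,x}\colon\R\to\R$ that is affine and increases by $2\pi/k$ between any two
consecutive points of $\Theta_{I,x}$, and satisfies
\[
\int_0^{2\pi}\big(h_{I,x}(\theta)-\theta\big)\,\mathrm d\theta=0 .
\]
It is jointly continuous in $(x,\theta)$, and $h_{I,x}(\theta)-\theta$ is
$2\pi$-periodic. The average
\[
h_x:=\sum_{I:\,w_I(x)>0}w_I(x)\,h_{I,x}
\]
is strictly increasing and satisfies $h_x(\theta+2\pi)=h_x(\theta)+2\pi$. It thus
defines a homeomorphism $H_x$ of the unit circle of $\T_x\M$, continuous in $x$.

A change of frame acts on angles by a map $a(\theta)=\pm\theta+c$. By uniqueness,
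it replaces $h_{I,x}$ by $a\circ h_{I,x}\circ a^{-1}$. As $a$ is affine, it also
replaces $h_x$ by $a\circ h_x\circ a^{-1}$. Therefore $H_x$ does not depend on the
frame, even if $\M$ is not orientable.

Set $Y_i(x):=\|X_i(x)\|\,H_x(X_i(x)/\|X_i(x)\|)$, with $Y_i(x):=0$ where
$X_i(x)=0$. These fields are continuous and satisfy (a) and (c). Finally, let
$[\theta,\theta']$ be a gap of $D_x(X)$. Whenever $x\in V_I$, this interval lies
between two consecutive points of $\Theta_{I,x}$, so that
$h_{I,x}(\theta')-h_{I,x}(\theta)\le2\pi/k$. Averaging gives (b).
\end{proof}

\begin{corollary}\label{cor:count}
Let $k_r(\M):=\max_X\min_{x\in\M}|D_x(X)|$, where $X$ ranges over all tuples of
$r$ fields. If $k_r(\M)\ge3$, then $\kappa_r(\M)=\cos(\pi/k_r(\M))$, and this
value is attained.
\end{corollary}

The integer $k_r(\M)$ does not depend on the metric. Since fields can be lifted,
it does not decrease when $\M$ is replaced by a finite cover.

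\subsection{A model surface}
\label{ssec:model}

The difficulty is to decide when $k_r(\M)\ge r-1$. To this end, we describe the
planar configurations that Lemma~\ref{lem:equalize} produces for $k=r-1$. They
correspond to coverings of a circle with one arc more than necessary. Coverings
with excess one were studied for grid domains by Wang~\cite{Wang}, who obtained
one-dimensional complexes. Here vectors may vanish, and we obtain a closed
surface.

Let $r\ge4$ and $\omega:=2\pi/(r-1)$. We view $z\in\C^r\setminus\{0\}$ as a tuple
of planar vectors, and its class $[z]\in\CP^{r-1}$ as this tuple up to rotation
and scaling. The coordinates $z_1,\dots,z_r$ are sections of the hyperplane line
bundle $L$ over $\CP^{r-1}$. We encode a cyclic order by its successor map, and
define two kinds of subsets of $\CP^{r-1}$.
\begin{itemize}
\item For a cyclic order $\sigma$ on $\llbracket1,r\rrbracket$, let
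$\Delta_\sigma$ be the set of $[z]$ such that
\[
|z_i|=1\quad\text{and}\quad z_{\sigma(i)}=e^{\ii\omega(1-t_i)}z_i
\quad\text{for all }i,
\]
for some $t\in\R^r$ with $t\ge0$ and $\sum_it_i=1$. These are the tuples of unit
vectors in cyclic order $\sigma$, ties allowed, with gaps at most $\omega$. The
coordinates $t$ identify $\Delta_\sigma$ with a simplex. We denote its vertex
$t=e_i$ by $p_{\sigma,i}$.
\item For $i\in\llbracket1,r\rrbracket$ and a cyclic order $\rho$ on the other
indices, let $Q_{i,\rho}$ be the set of $[z]$ such that
\[
|z_i|\le1,\qquad |z_j|=1\quad\text{and}\quad z_{\rho(j)}=e^{\ii\omega}z_j
\quad\text{for all }j\ne i .
\]
For any fixed $j\ne i$, the coordinate $z_i/z_j$ identifies $Q_{i,\rho}$ with the
closed unit disc.
\end{itemize}
Let $E_{\sigma,i}$ be the edge of $\Delta_\sigma$ directed from
$p_{\sigma,\sigma^{-1}(i)}$ to $p_{\sigma,i}$. Along this edge, $z_i$ moves
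counterclockwise from its predecessor to its successor, while the other vectors
form a regular $(r-1)$-gon. The $r$ edges $E_{\sigma,i}$ form a directed simple
cycle in the boundary of $\Delta_\sigma$. The cone $P_\sigma$ over this cycle,
with apex at the barycenter of $\Delta_\sigma$, is a closed disc. We set
\[
\Sigma_r^+:=\bigcup_\sigma\Delta_\sigma\cup\bigcup_{i,\rho}Q_{i,\rho},
\qquad
\Sigma_r:=\bigcup_\sigma P_\sigma\cup\bigcup_{i,\rho}Q_{i,\rho}.
\]
Every tuple in $\Sigma_r^+$ has at least $r-1$ directions.

\begin{lemma}\label{lem:model}
The set $\Sigma_r$ is a deformation retract of $\Sigma_r^+$. It is a closed
connected orientable surface and, for a suitable orientation,
\begin{equation}\label{eq:model}
\eu(\Sigma_r)=-(r-2)!\,\frac{r^2-5r+2}{2},
\qquad
\deg\big(L|_{\Sigma_r}\big)=(r-2)!\,.
\end{equation}
\end{lemma}
\begin{proof}
We first determine how the pieces of $\Sigma_r^+$ meet. There are three kinds of
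points.
\begin{enumerate}[1.]
\item One vector is shorter than the others. The point is interior to one disc
$Q_{i,\rho}$ and lies in no other piece.
\item The vectors have equal length and are distinct. The point lies in exactly
one simplex $\Delta_\sigma$, and is not a vertex. It lies in $Q_{i,\rho}$ if and
only if it belongs to $E_{\sigma,i}$ and $\rho$ is obtained from $\sigma$ by
deleting $i$.
\item The vectors have equal length and $z_i=z_j$ for one pair $i\ne j$. The
directions then form a regular $(r-1)$-gon. The point is a vertex of exactly two
simplices $\Delta_\sigma$ and $\Delta_{\sigma'}$, given by the two ways of
breaking the tie. It lies in exactly two discs $Q_{i,\rho}$ and $Q_{j,\rho'}$,
given by deleting $i$ or $j$.
\end{enumerate}
In particular, $\Delta_\sigma$ meets the other pieces only along the boundary of
$P_\sigma$. Since $P_\sigma$ is a closed disc, the Tietze extension theorem
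provides a retraction $\Delta_\sigma\to P_\sigma$. Straight-line homotopies in the
simplices then give a deformation retraction of $\Sigma^+_r$ onto $\Sigma_r$.

The list also shows that $\Sigma_r$ is a polygonal complex, whose faces are the
$r$-gons $P_\sigma$ and the $(r-1)$-gons $Q_{i,\rho}$. Each edge lies in one face
of each type. Around a vertex, faces and edges form the single cycle
\[
P_\sigma,\ E_{\sigma,i},\ Q_{i,\rho},\ E_{\sigma',i},\ P_{\sigma'},\
E_{\sigma',j},\ Q_{j,\rho'},\ E_{\sigma,j}.
\]
Hence $\Sigma_r$ is a closed surface. It is connected, because any two cyclic
orders are related by exchanges of neighbors. Orient each $Q_{i,\rho}$ by the
complex coordinate $z_i/z_j$. Its boundary then runs along its edges in their
given direction. Orienting each $P_\sigma$ against its directed boundary cycle
yields an orientation of $\Sigma_r$.

There are $r!/2$ vertices, $r!$ edges and $(r-1)!+r\,(r-2)!$ faces, which gives
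the first formula in~\eqref{eq:model}. The section $z_1$ of $L$ vanishes on
$\Sigma_r$ exactly at the centers of the $(r-2)!$ discs $Q_{1,\rho}$. On such a
disc, $L$ is trivialized by $z_2$, and the section becomes the coordinate
$z_1/z_2$. Each zero thus has index $+1$, which gives the second formula.
\end{proof}

For example, $\Sigma_4$ is a cuboctahedron. The surface $\Sigma_5$ consists of
$24$ pentagons and $30$ squares. Like Bring's curve~\cite{BD}, it has genus four
and carries an action of the symmetric group on five letters.

\begin{proposition}\label{prop:map}
Let $\M$ be an oriented surface and $r\ge4$. If $k_r(\M)\ge r-1$, there is a
continuous map $f\colon\M\to\Sigma_r$ such that $\eu(\M)=(r-2)!\,\deg f$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:equalize} with $k=r-1$, and write $w_i$ for $w_I$ when
$I=\llbracket1,r\rrbracket\setminus\{i\}$. By compactness, there is $\eta>0$ such
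that
\begin{equation}\label{eq:eta}
\|Y_j(x)\|\ge\eta\qquad\text{whenever }x\in\supp w_i\text{ and }j\ne i .
\end{equation}
Let $Z_j:=Y_j/\max\{\eta,\|Y_j\|\}$. The metric and the orientation make $\T\M$ a
complex line bundle, of which the $Z_j$ are sections with no common zero. Hence
$f_0:=[Z_1:\dots:Z_r]$ is a continuous map to $\CP^{r-1}$ with $f_0^*L\cong\T\M$.

We claim that $f_0$ takes values in $\Sigma_r^+$. If all $Z_j(x)$ are unit
vectors, then $f_0(x)$ lies in some $\Delta_\sigma$ by property (b). Otherwise,
$\|Y_i(x)\|<\eta$ for some $i$. By~\eqref{eq:eta}, $w_j(x)=0$ for all $j\ne i$, so
that $w_i(x)=1$. Using~\eqref{eq:eta} again, the $Z_j(x)$ with $j\ne i$ are unit
vectors. By property (c), $f_0(x)$ lies in some $Q_{i,\rho}$.

Let $f$ be the composition of $f_0$ with the retraction of Lemma~\ref{lem:model}.
It is homotopic to $f_0$, so $f^*L\cong\T\M$. The result follows by comparing the
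degrees of these two line bundles.
\end{proof}

\subsection{Optimal cosine measure}
\label{ssec:cm}

We need two classical facts about closed connected surfaces.
\begin{enumerate}
\item[(F1)] (Kneser~\cite{Kneser}) If $f\colon\M\to\N$ is a map of nonzero degree
between oriented surfaces and $\eu(\N)<0$, then $\eu(\M)\le|\deg f|\,\eu(\N)$.
\item[(F2)] A real plane bundle over $\N$ with the same orientation double cover
as $\T\N$ is determined, up to isomorphism, by the absolute value of its Euler
number, i.e., of the signed count of zeros of a generic section. Indeed, off a
disc the bundle is the sum of its determinant bundle and a trivial line bundle,
and the Euler number is the degree of the gluing map along the boundary of the
disc.
\end{enumerate}
The torus is the only parallelizable surface, so by Theorem~\ref{thm:general} it
is the only one on which three fields generate a PSS. In that case,
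$\kappa_3=1/2$. All other cases are settled by the following result.

\begin{theorem}\label{thm:cm}
Let $\M$ be a closed connected Riemannian surface and $r\ge4$. Then
\begin{equation}\label{eq:cm}
\kappa_r(\M)=\cos\frac{\pi}{r-\delta},
\end{equation}
and this value is attained, where
\begin{itemize}
\item $\delta=0$ if $\M$ is a torus;
\item $\delta=1$ if $\M$ is not a torus and one of the following holds: $\M$ is a
Klein bottle; $r=4$; or $r=5$ and $3$ divides $\eu(\M)$;
\item $\delta=2$ in all other cases.
\end{itemize}
\end{theorem}
\begin{proof}
Since $r-\delta\ge3$ in every case, it suffices by Corollary~\ref{cor:count} to
prove that $k_r(\M)=r-\delta$.

\emph{Step 1: $k_r(\M)\ge r-2$.} By~\eqref{eq:ell}, there are linear surjections
$\Phi_x\colon\R^3\to\T_x\M$, continuous in $x$. Choose $d_1,\dots,d_r\in\R^3$ such
that any three are linearly independent, and the planes spanned by any three
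disjoint pairs have only the origin in common. Both conditions hold for a generic
choice. Let $X_i(x):=\Phi_x(d_i)$, fix $x$, and let $\nu$ span $\ker\Phi_x$.

If $\nu$ is parallel to some $d_i$, the other $r-1$ fields are pairwise linearly
independent at $x$. Otherwise, no field vanishes at $x$, and $X_i(x)$ and $X_j(x)$
can share a direction only if $\nu\in\spann(d_i,d_j)$. Two such pairs are
disjoint, because $\spann(d_i,d_j)\cap\spann(d_i,d_l)=\R d_i$ for distinct
$i,j,l$. Hence there are at most two such pairs, and $|D_x(X)|\ge r-2$.

\emph{Step 2: $k_r(\M)=r$ if and only if $\M$ is a torus.} Suppose that $r$ fields
have $r$ directions everywhere. Then $X_1$ has no zero, so $\eu(\M)=0$, and the
cyclic order of $X_1,X_2,X_3$ orients $\M$. Thus $\M$ is a torus. Conversely, on a
torus we use fields with constant coordinates in a global frame.

\emph{Step 3: necessary conditions for $k_r(\M)\ge r-1$.} Suppose that this
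inequality holds. Let $\widetilde\M$ be $\M$ if $\M$ is orientable, and its
orientation double cover otherwise. Proposition~\ref{prop:map} gives a map
$f\colon\widetilde\M\to\Sigma_r$ with
\[
\eu(\widetilde\M)=(r-2)!\,\deg f .
\]
If $r=5$, then $6$ divides $\eu(\widetilde\M)$, and so $3$ divides $\eu(\M)$. If
$r\ge6$, then $\eu(\Sigma_r)\le-4\,(r-2)!$ by~\eqref{eq:model}. If $\deg f$ were
nonzero, (F1) would give $\deg f\le-4|\deg f|$, which is absurd. Hence
$\eu(\M)=0$, and $\M$ is a torus or a Klein bottle.

\emph{Step 4: $k_r(\M)\ge r-1$ for $r=4$ and for the Klein bottle.} By
Theorem~\ref{thm:general} and~\eqref{eq:ell}, four fields can generate a PSS of
any surface. They then have at least three directions everywhere.

The Klein bottle is the quotient of $\C$ by the maps $u\mapsto u+\ii$ and
$u\mapsto\bar u+1$. Let $z\in\C^r$ consist of distinct unit vectors. We can join
$z$ to $\bar z$ by a path $\gamma\colon[0,1]\to\C^r$ of tuples of unit vectors,
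reversing the cyclic order through one exchange of neighbors at a time. Along this
path there are always at least $r-1$ directions. Extend it to $\R$ by
$\gamma(t+1)=\overline{\gamma(t)}$. The fields $X_i(u):=\gamma_i(\mathrm{Re}\,u)$
descend to the Klein bottle.

\emph{Step 5: $k_5(\M)\ge4$ if $3$ divides $\eu(\M)$.} The case $\eu(\M)=0$ has
been treated, so we assume that $\eu(\M)<0$. By~\eqref{eq:model},
\[
\eu(\Sigma_5)=-6\qquad\text{and}\qquad\deg\big(L|_{\Sigma_5}\big)=6 .
\]
Complex conjugation $c$ maps $P_\sigma$ to $P_{\sigma^{-1}}$ and $Q_{i,\rho}$ to
$Q_{i,\rho^{-1}}$. It reverses the orientation of $\Sigma_5$, since it conjugates
the coordinates $z_i/z_j$. It has no fixed point on $\Sigma_5$, since a real tuple
has at most two directions. Therefore $\N:=\Sigma_5/c$ is a nonorientable surface
with $\eu(\N)=-3$ and orientation cover $\Sigma_5$. We give it a smooth structure.

Conjugation lifts to an antilinear involution of $L$ that preserves the sections
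$z_1,\dots,z_5$. The quotient is a real plane bundle $\xi$ over $\N$, with five
sections that have at least four directions everywhere. As the lift reverses the
orientation of the fibers, the orientation cover of $\xi$ is also $\Sigma_5$. The
Euler number of $\xi$ is half that of $L|_{\Sigma_5}$, so its absolute value is
$3=|\eu(\N)|$. By (F2), $\xi\cong\T\N$. Linear isomorphisms preserve the number of
directions, and we conclude that $k_5(\N)\ge4$.

It remains to see that $\M$ covers $\N$. Write $\N=\mathbb T\#\N'$, where
$\mathbb T$ is a torus and $\N'$ is nonorientable. A connected $q$-fold cover of
$\mathbb T$ induces a cover of $\N$ by the connected sum of a torus and $q$ copies
of $\N'$. This is the nonorientable surface with Euler characteristic $-3q$. In
the same way, the orientable surface with Euler characteristic $-6q$ covers
$\Sigma_5$, hence $\N$. Orientable surfaces have even Euler characteristic, so
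$\M$ is one of these surfaces.
\end{proof}

On the sphere, Theorem~\ref{thm:cm} gives
\[
\kappa_4(\bbS^2)=\kappa_5(\bbS^2)=\frac12,\qquad
\kappa_6(\bbS^2)=\frac1{\sqrt2},\qquad
\kappa_7(\bbS^2)=\cos\frac\pi5,\qquad
\kappa_8(\bbS^2)=\frac{\sqrt3}2 .
\]
The projected coordinate PSS of $\bbS^2$ is thus optimal among all tuples of six
fields, symmetric or not. Whenever $\delta=2$ and $\M\subset\R^3$, the proof gives
a simple optimal strategy: project $r$ generic vectors as in Step 1, then adjust
their angles by Lemma~\ref{lem:equalize}.

\begin{remark}\label{rem:MW}
Euler numbers of circle bundles have been computed from singularities of other
multivalued objects~\cite{Kazarian,PST}, in the latter reference to reprove the
Milnor--Wood inequality. The proof of Proposition~\ref{prop:map} applies to any
oriented plane bundle, and gives with (F1) an inequality of the same type. If such
a bundle over an oriented surface of genus $g\ge1$ has Euler number $q$ and admits
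$r\ge5$ sections with at least $r-1$ directions everywhere, then $(r-2)!$ divides
$q$ and $|q|\,(r^2-5r+2)\le4(g-1)$. Five fields on a tangent bundle are a case of
equality.
\end{remark}

\subsection{Optimal complexity measures}
\label{ssec:chi}

Theorem~\ref{thm:cm} shows that securing $k$ directions usually takes $k+2$
fields. With more fields, however, one can arrange that at most $k+1$ directions
are present at any given point.

\begin{lemma}\label{lem:plusone}
For every $k\ge3$, there is a finite tuple $X$ with $k\le|D_x(X)|\le k+1$ for all
$x\in\M$. If $\eu(\M)=0$, there is one with $|D_x(X)|=k$ for all $x$.
\end{lemma}
\begin{proof}
Let $V$ be a unit vector field on an open set $W\subset\M$, and let $G_x$ be the
regular $k$-gon of unit vectors containing $V(x)$. Cover $\M$ by finitely many
oriented charts $O_a$, and let $b_a\ge0$ be continuous on $\M$ and positive exactly
on $O_a\cap W$. The rotations of $b_aV$ by multiples of $2\pi/k$, extended by zero,
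are continuous. Together, these fields have directions $G_x$ on $W$ and vanish
elsewhere. If $\eu(\M)=0$, we can take $W=\M$, which proves the second claim.

In general, choose a coordinate disc $\{|u|<3\}$ with an orthonormal frame, and
use it to identify the tangent planes over this disc with $\C$. The complement of
$\{|u|<1/2\}$ in $\M$ has the homotopy type of a graph, so it carries a unit field
$V$. We take the fields above for $W=\M\setminus\{|u|\le1\}$, and fill in the disc
using the simplex
\[
\mathcal A:=\Big\{\phi\in\R^{k+1}\ \Big|\
\phi_0\le\dots\le\phi_k\le\phi_0+2\pi,\ \sum_j\phi_j=0\Big\}.
\]
It is classical~\cite{Morton} that
$\phi\mapsto\{e^{\ii\phi_0},\dots,e^{\ii\phi_k}\}$ is a homeomorphism from
$\mathcal A$ onto the space of multisets of $k+1$ unit complex numbers with
product one. To see this, list all real arguments of such a multiset in
nondecreasing order. The sum of $k+1$ consecutive terms lies in $2\pi\mathbb Z$
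and grows by $2\pi$ when the window is shifted, so exactly one window has sum
zero. The map is thus a continuous bijection between compact Hausdorff spaces.

For $1/2\le|u|<3$, the elements of $G_u$ have product $(-1)^{k-1}V(u)^k$.
Adjoining the inverse of this number gives a multiset with product one, hence a
point $\phi(u)\in\mathcal A$ that is continuous in $u$. Fix $\phi^*\in\mathcal A$
satisfying all the inequalities strictly, and set
\[
\psi(u):=\beta(u)\phi(u)+(1-\beta(u))\phi^*,\qquad
\beta(u):=\min\{1,\max\{0,2|u|-1\}\},
\]
so that $\psi=\phi^*$ for $|u|\le1/2$. We add the $k+1$ fields
$\max\{0,2-|u|\}\,e^{\ii\psi_j(u)}$, extended by zero.

For $|u|<1$, only the new fields are nonzero. They have $k+1$ directions, because
$\psi(u)$ satisfies the inequalities of $\mathcal A$ strictly. For $1\le|u|<2$, the
directions are those of $G_u$ and at most one more. At all other points $x$, they
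are those of $G_x$.
\end{proof}

\begin{theorem}\label{thm:chi}
For every closed connected Riemannian surface, the infima $\chid(\M)$ and
$\chif(\M)$ are attained, and their values are given in Table~\ref{tab:chi}. The
smallest complexity measure of an arbitrary PSS of $\M$ is $30-10\sqrt5$. Requiring
continuity leaves this value unchanged if $\eu(\M)=0$, and multiplies it by $6/5$
otherwise.
\end{theorem}

\begin{table}[htb!]
\centering
\caption{Optimal complexity measures of continuous PSSs on surfaces. The last
column is the number of fields attaining $\chif$.}
\label{tab:chi}
\begin{tabular}{lccc}
\toprule
Surface & $\chid(\M)$ & $\chif(\M)$ & $r$\\
\midrule
torus & $30-10\sqrt5$ & $30-10\sqrt5$ & $5$\\
Klein bottle & $30-10\sqrt5$ & $36-12\sqrt5$ & $6$\\
$\eu(\M)\in\{-3,-6,-9,\dots\}$ & $36-12\sqrt5$ & $10$ & $5$\\
all others, including $\bbS^2$ & $36-12\sqrt5$ & $32/3$ & $8$\\
\bottomrule
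\end{tabular}
\end{table}

\begin{proof}
Let $F_\delta(k):=(k+\delta)\cos^{-2}(\pi/k)$ for $k\ge3$. Rounded to two decimals,
its first values are
\[
\begin{array}{c|cccccc}
k&3&4&5&6&7&8\\ \hline
F_0&12&8&7.64&8&8.62&9.37\\
F_1&16&10&9.17&9.33&9.86&10.54\\
F_2&20&12&10.70&10.67&11.09&11.72
\end{array}
\]
and $F_\delta(k)>9+\delta$ for $k\ge9$. The minima of $F_0$, $F_1$ and $F_2$ are
therefore
\[
F_0(5)=30-10\sqrt5,\qquad F_1(5)=36-12\sqrt5=\tfrac65F_0(5),\qquad
F_2(6)=\tfrac{32}3 .
\]

Let $\DM$ be any PSS of $\M$ and $k:=\min_x|D_x|\ge3$. Then
$\cm_\M(\DM)\le\cos(\pi/k)$, so that $\chi_\M(\DM)\ge F_0(k)\ge F_0(5)$. Equality
holds for an intrinsic PSS of regular pentagons. If $\DM$ is continuous and
$\eu(\M)\ne0$, then $\sup_x|D_x|\ge k+1$ by Proposition~\ref{prop:rigid}, and so
$\chi_\M(\DM)\ge F_1(k)\ge F_1(5)$. Conversely, applying
Lemma~\ref{lem:equalize} to the tuples of Lemma~\ref{lem:plusone} with $k=5$ gives
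continuous PSSs that attain these bounds. This determines $\chid(\M)$.

By Theorem~\ref{thm:cm}, $r\,\kappa_r(\M)^{-2}=F_\delta(r-\delta)$. On the torus and
the Klein bottle, the minimum over $r$ is that of $F_0$ and $F_1$, respectively. On
any other surface, $r=4$ gives $F_1(3)=16$, and the best value for $r\ge6$ is
$F_2(6)=32/3$. Finally, $r=5$ gives $F_1(4)=10$ if $3$ divides $\eu(\M)$, and
$F_2(3)=20$ otherwise.
\end{proof}

For comparison, the intrinsic and projected coordinate PSSs of $\bbS^2$ have
complexity measures $8$ and $12$~\cite[Corollary 5.1]{CGRY}. A continuous PSS can
bring the second value down to $36-12\sqrt5\approx9.17$, but it cannot match the
first.

\section{Conclusion}
\label{sec:conc}

We have measured the cost of polling along continuous vector fields. In every
dimension, continuity is compatible with a complexity measure of the optimal order
$m^2$, and the smallest possible number of fields already achieves cosine measure
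$1/m$. On surfaces, the optimal cosine and complexity measures are now known
exactly. They do not depend on the metric, but they do depend on the Euler
characteristic, and even on its divisibility by three.

Our impossibility results concern rules in which the directions are functions of
the current point alone. They do not apply to directions transported along the
sequence of iterates. In dimension $m\ge3$, exact values of $\kappa_r(\M)$ for all
$r$ would include those of the Euclidean problem. One may still ask whether $r+m$
continuous fields can always match the best $r$ Euclidean directions, as
Theorem~\ref{thm:cm} shows for $m=2$.

\end{document}
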